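\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Rm}{R_{\max}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\osc}{osc}

\title{Gaussian Process Posterior Sampling over Long Horizons:\\
Regret Bounds with Sharp Horizon Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

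\begin{document}
\maketitle

\begin{abstract}
We determine how the Bayesian regret of Gaussian process posterior sampling reinforcement learning (GP-PSRL) depends on the horizon $H$. For bounded, H\"older continuous kernels, \citet{flynn} proved a bound of order $\tO(H\sqrt{\gamma_TT})$, where $T$ counts time steps and $\gamma_T$ is the expected information gain. We show that the factor $H$ disappears from the leading term whenever the kernel decays at long range, as the Mat\'ern and squared exponential kernels do. The regret is then $\gO(\sqrt{\gamma_TT\log T}+H\gamma_T\log T)$. Under the original assumptions alone, with kernel bound $C$ and noise variance $\sigma^2$, we reduce the factor $H$ to $H^{(1-\sigma^2/C)_+/2}$, up to logarithms. If the maximum information gain replaces $\gamma_T$, the factor becomes $H^{(1/2-\sigma^2/C)_+}$. We prove lower bounds showing that both exponents are optimal for every value of $\sigma^2/C$. The main new ingredient is a tail bound, uniform over policies, for the time that dynamics drawn from the prior take to forget their starting state.
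\end{abstract}

\section{Introduction}

An agent that controls an unknown system must pay for the data it learns from. In episodic problems this price is usually expected to grow with the horizon, since a single bad action can spoil the rest of an episode. Posterior sampling reinforcement learning (PSRL) explores by drawing one model from the posterior in each episode and acting optimally for it \citep{thompson,strens,osband}. With a Gaussian process (GP) prior on the dynamics, it applies to continuous control.

The strongest guarantee we know for this setting is Theorem 4.11 of \citet{flynn}. For an unbounded state space and a bounded, H\"older continuous kernel, it bounds the Bayesian regret by
\begin{equation}\label{eq:old}
\gO\Big(H\sqrt{(d_s+d_a)\gamma_TT\log T}\Big),
\end{equation}
where $d_s$ and $d_a$ are the state and action dimensions. Three problems stand in the way of finding the correct dependence on $H$.

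\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Kernels & Leading term & Exponent of $H$\\
\midrule
Theorem 4.11 in \citet{flynn} & bounded, H\"older & $H\sqrt{\gamma_TT}$ & not optimal\\
Theorem \ref{thm:main} & bounded, H\"older & $H^{(1-\sigma^2/C)_+/2}\sqrt{\gamma_TT}$ & optimal for GP-PSRL\\
Theorem \ref{thm:main} & bounded, H\"older & $H^{(1/2-\sigma^2/C)_+}\sqrt{\Gamma_TT}$ & optimal over all algorithms\\
Corollary \ref{cor:decay} & also decaying & $\sqrt{\gamma_TT}$ & zero for all $\sigma$ and $C$\\
\bottomrule
\end{tabular}
\caption{Bayesian regret bounds for GP-PSRL, without logarithmic factors. Here $\Gamma_T$ is the maximum information gain. The new bounds have an additive term $\tO(H\gamma_T)$, and a term linear in $H$ is unavoidable for GP-PSRL (cf.\ Section \ref{sec:lower}).}
\label{tab:rates}
\end{table}

\textbf{Problem one: the cost of a model error.} The proof of \eqref{eq:old} weights every one-step model error by the full range of the value function. A worst-case variance argument can reduce the resulting factor from $H$ to $\sqrt H$. To go further, one must show that the return of an episode typically has variance much smaller than $H^2$.

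\textbf{Problem two: slowly mixing samples.} The variance is small if the system forgets its past quickly. However, a GP sample is unbounded in general, and it can have several attractors between which the state almost never moves. Such samples are rare but expensive, so their prior probability must be estimated with the exact constant in the exponent.

\textbf{Problem three: missing lower bounds.} \citet{flynn} leave the optimality of \eqref{eq:old} open and report no lower bound for their setting. Without one, there is no way to tell which powers of $H$ are real.

\textbf{Contributions.} We address these problems without changing the algorithm (cf.\ Table \ref{tab:rates}). We attach to the prior a \emph{mixing index} $\kappa$, which compares the noise variance with the covariance between distant states. The value $\kappa=\sigma^2/C$ is always allowed, and $\kappa$ can be taken arbitrarily large for decaying kernels. We show that the return of every policy has variance $\gO(H\tau)$, where $\tau\le H$ is a random variable whose tail is $t^{-\kappa}$ up to logarithms. This gives regret bounds with the factors $H^{(1-\kappa)_+/2}$ and $H^{(1/2-\kappa)_+}$. Both exponents are strictly below $1/2$. We then construct priors with two rarely occurring attractors on which these factors are attained up to logarithms.

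\textbf{Outline.} Sections \ref{sec:related} and \ref{sec:prelims} cover earlier work and the setting. Section \ref{sec:analysis} develops the upper bound, and Section \ref{sec:lower} states the lower bounds. Appendix \ref{app:disc} discusses limitations, and the remaining appendices contain the proofs.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $u\wedge v=\min(u,v)$, $u_+=\max(u,0)$ and $d=d_s+d_a$. The indicator of an event $A$ is $\I\{A\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The notation $\tO$ hides powers of $\log T$.

\section{Related Work}\label{sec:related}

The Bayesian analysis of PSRL begins with \citet{osband}, whose posterior sampling identity we use. Kernel models of the dynamics were studied by \citet{chowdhury}, \citet{kakade} and \citet{fan}. We take the setting and the expected information gain from \citet{flynn}, along with the use of chaining to handle H\"older kernels. Truncating the model error of each episode and summing by a log-determinant argument follows \citet{kakade}. \citet{goo} recently proved minimax rates for PSRL in time-inhomogeneous tabular and linear mixture MDPs. Their results do not cover GP dynamics.

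\citet{wangmodel} bound the regret of an optimistic algorithm by the variances of the returns, the eluder dimension and the entropy of the model class. Such bounds are called horizon-free when returns are normalized to $[0,1]$. In our units, their worst case corresponds to $\sqrt{HT}$. Our Lemma \ref{lem:hell} is a Gaussian instance of two known tools. One is a variance-sensitive change of measure \citep{wangdist,fosterbc}, and the other is subadditivity of the squared Hellinger distance \citep[Lemma D.2]{fosteroeoe}.

It is also known that a small range of the value function can reduce the horizon dependence \citep{zanette,moradipari}. There, the range enters as a parameter of the problem. Our task is to find its distribution under a GP prior. We use the weighted-norm proof of Harris' theorem by \citet{hairer}. For a fixed bounded drift with Gaussian noise, the mixing estimate is standard \citep[e.g.][Proposition A.7]{kachaiev}. Gaussian tail bounds with an exact exponent and a polynomial prefactor are classical \citep{talagrand}, and we prove the variant we need.

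\section{Preliminaries}\label{sec:prelims}

\subsection{Regret Minimization in MDPs}

The state space is $\R^{d_s}$ and the action space is $\mathcal A\subseteq\R^{d_a}$. We write $x=(s,a)\in\mathcal X:=\R^{d_s}\times\mathcal A$. A policy $\pi$ maps a state and a step $h$ to a distribution on $\mathcal A$. Under dynamics $f:\mathcal X\to\R^{d_s}$, an episode of length $H$ is generated by
\[
s_1=\varepsilon_1,\qquad a_h\sim\pi(s_h,h),\qquad s_{h+1}=f(x_h)+\varepsilon_{h+1},
\]
with independent $\varepsilon_h\sim\mathcal N(0,\sigma^2I)$. We denote its law by $\Pb_{f,\pi}$. The reward function $r$ is known. The return is $G=\sum_{h=1}^Hr(x_h)$, and $v(f,\pi)=\E_{f,\pi}G$.

The true dynamics $f^\star$ are drawn from a prior. An algorithm plays policies $\pi_1,\dots,\pi_N$, each chosen from past observations and independent randomness, and observes the pairs $x_{n,h}$. With $T=NH$ and $\pi^\star$ optimal for $f^\star$, the Bayesian regret is
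\[
\Reg=\E\sum_{n=1}^N\big(v(f^\star,\pi^\star)-v(f^\star,\pi_n)\big).
\]
We take $H\ge2$, since there is nothing to learn when $H=1$.

\subsection{Modeling Assumptions}

The components of $f^\star$ are independent centered GPs with a kernel $c$ on $\R^d$. We use Assumptions 3.1--3.4 of \citet{flynn}, except that we drop the condition $c(x,x)>0$, which they impose for convenience.

\begin{assumption}\label{ass}
There are constants $R_a,\Rm,C,L>0$ and $\alpha\in(0,1]$ such that $\|a\|\le R_a$ on $\mathcal A$, $|r|\le\Rm$ on $\mathcal X$, and for all $x,y,z\in\R^d$,
\[
c(x,x)\le C,\qquad |c(x,y)-c(x,z)|\le L\|y-z\|^\alpha .
\]
\end{assumption}

This assumption is in force throughout. It implies $\E(f_1^\star(x)-f_1^\star(y))^2\le2L\|x-y\|^\alpha$, so we may work with continuous sample paths. The next definition adds no restriction.

\begin{definition}[Mixing index]\label{def:index}
Let $\ell\ge0$ and $C_\ell\in[0,C]$ be such that $|c(x,x')|\le C_\ell$ for all $x,x'\in\mathcal X$ with $\|s-s'\|\ge\ell$. For any integer $J\ge1$, set
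\[
\bar C=C_\ell+\frac{C-C_\ell}{J},\qquad \kappa=\frac{\sigma^2}{\bar C}.
\]
We call $\kappa$ a \emph{mixing index} of the prior.
\end{definition}

Taking $\ell=0$, $C_\ell=C$ and $J=1$ shows that $\sigma^2/C$ is always a mixing index. More generally, define the long-range covariance
\[
c_\infty=\lim_{\ell\to\infty}\ \sup\{|c(x,x')|:x,x'\in\mathcal X,\ \|s-s'\|\ge\ell\}.
\]
The supremum of all mixing indices is $\sigma^2/c_\infty$, which is infinite if $c_\infty=0$.

We fix one mixing index from now on. The letter $K$ denotes positive constants that depend only on $(d_s,d_a,R_a,\sigma,C,L,\alpha,\ell,C_\ell,J)$ and may change between occurrences. They never depend on $H$, $T$ or $r$.

\subsection{Information Gain}

Let $\widetilde C_T$ be the kernel matrix of the $T$ observed pairs, and let $\mathcal I_T=\frac12\log\det(I+\widetilde C_T/\sigma^2)$. For a radius $R$, let $A=\{\max_{n,h}\|x_{n,h}\|\le R\}$. The expected information gain is
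\[
\gamma_T=\gamma_T(\sigma^2,R)=\E[\I\{A\}\mathcal I_T].
\]
The maximum information gain $\Gamma_T=\Gamma_T(\sigma^2,R)$ is the supremum of $\mathcal I_T$ over all sequences of $T$ pairs of norm at most $R$. Thus $\gamma_T\le\Gamma_T$.

We call $R$ \emph{admissible} if $\Pb(A^{\mathsf c})\le2/T$. Our upper bounds hold for every admissible radius. This includes the radius used in \eqref{eq:old}, by Lemma 4.7 of \citet{flynn}. Section \ref{sec:sup} also shows directly that $R=K\sqrt{\log T}$ is admissible.

\subsection{Posterior Sampling Reinforcement Learning}

Let $\mathcal F_n$ be the history of the first $n$ episodes. Given $\mathcal F_n$, the components of $f^\star$ are independent GPs with the common covariance
\[
c_n(x,y)=c(x,y)-\mathbf c_n(x)^\top(\mathbf C_n+\sigma^2I)^{-1}\mathbf c_n(y).
\]
Here $\mathbf C_n$ is the kernel matrix of $(x_{i,h})_{i\le n,h<H}$, and $\mathbf c_n(x)$ lists the covariances between $x$ and these points. We put $\sigma_n^2(x)=c_n(x,x)$.

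In episode $n$, GP-PSRL draws $f^{(n)}$ from the posterior given $\mathcal F_{n-1}$ and plays a policy $\pi_n$ that is optimal for $f^{(n)}$. As usual, optimal policies are assumed to exist and to be selected measurably.

\section{Regret Analysis}\label{sec:analysis}

The argument has two parts. The first (Sections \ref{sec:sup} and \ref{sec:var}) concerns only the prior, and bounds the variance of the return for all policies at once. The second (Sections \ref{sec:hell} and \ref{sec:est}) turns this bound into a regret bound.

The idea of the first part is that the noise keeps pushing the state into places where $f$ is small for every action. From such a place, the next state lands near the origin with a probability that no policy can reduce to zero, and the past is then forgotten. It is enough that one of $J$ nearby places has this property. If these places are weakly correlated, it is very unlikely that all of them fail.

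\subsection{Suprema of the Dynamics}\label{sec:sup}

For $z\in\mathbb Z^{d_s}$, define the cell $\mathcal Z_z=(z+[-\frac12,\frac12]^{d_s})\times\mathcal A$. Let $\ell'=\lceil\ell\rceil+1$, and let $e_1$ be the first coordinate vector. For dynamics $f$, set
\begin{align*}
F_z&=\sup_{x\in\mathcal Z_z}\|f(x)\|, & U_z&=\min_{0\le j<J}F_{z+j\ell'e_1},\\
M&=\sup_{x\in\mathcal X}\big(\|f(x)\|-\tfrac12\|s\|\big), & b&=M+\sigma\sqrt{d_s},
\end{align*}
and
\[
U=\max\{U_z:z\in\mathbb Z^{d_s},\ \|z\|\le6b+\sqrt{d_s}\}.
\]
The quantity $M\ge0$ controls how fast the state returns from far away. The quantity $U$ controls how fast it forgets its past once it has returned.

\begin{lemma}\label{lem:tails}
If $f$ is drawn from the prior, then for all $u\ge0$,
\[
\Pb(M>u)\le Ke^{-u^2/(4C)},\qquad \Pb(U>u)\le K(2+u)^Ke^{-u^2/(2\bar C)}.
\]
\end{lemma}

The proof is in Appendix \ref{app:sup}. It bounds the minimum in $U_z$ by an average over $J$ cells, whose variance is at most $\bar C$. The constant $2\bar C$ in the exponent determines the powers of $H$ below.

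By induction on $h$, every visited state has norm at most $2(M(f^\star)+\max_{n,h}\|\varepsilon_{n,h}\|)$. The first tail bound and a union bound over the noise therefore show that $R=K\sqrt{\log T}$ is admissible.

\subsection{Bounding the Variance of the Return}\label{sec:var}

The next lemma is a deterministic statement about $f$.

\begin{lemma}\label{lem:var}
There is a constant $K_1\ge1$, depending only on $(d_s,\sigma,\ell,J)$, such that for all dynamics $f$ with $M<\infty$ and all policies $\pi$,
\[
\Var_{f,\pi}(G)\le\Rm^2H\,\tau(f),\qquad\text{where}\quad \tau(f):=H\wedge\Big(K_1(2+U)^{d_s}e^{U^2/(2\sigma^2)}\Big).
\]
\end{lemma}

We think of $\tau(f)\in[1,H]$ as the effective horizon. It grows like $e^{U^2/(2\sigma^2)}$, while the tail of $U$ decays like $e^{-u^2/(2\bar C)}$. The ratio of these exponents is $\kappa$.

\begin{lemma}\label{lem:mom}
For $q\in\{\frac12,1\}$, we have $\E[\tau(f^\star)^q]\le K\omega_q(H)$, where
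\[
\omega_q(H):=\begin{cases}1&\text{if }\kappa>q,\\ H^{q-\kappa}\log^K(eH)&\text{if }\kappa\le q.\end{cases}
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:var}.

\subsection{Bounding Regret by Variance and Model Error}\label{sec:hell}

We compare two models through the laws of whole episodes. Only the variance under the model that generates the data appears in the bound.

\begin{lemma}\label{lem:hell}
Let $f,g$ be dynamics and let $\pi$ be a policy. Put $S=\sigma^{-2}\sum_{h<H}\|g(x_h)-f(x_h)\|^2$ and $D=\E_{f,\pi}[S\wedge1]$. Then
\[
v(g,\pi)-v(f,\pi)\le\sqrt{12\Var_{f,\pi}(G)\,D}+6\Rm HD.
\]
\end{lemma}

\subsection{Bounding the Truncated Model Error}\label{sec:est}

For GP-PSRL, define
\[
S_n=\frac1{\sigma^2}\sum_{h<H}\|f^{(n)}(x_{n,h})-f^\star(x_{n,h})\|^2,\qquad\Lambda=\sum_{n=1}^N(S_n\wedge1),
\]
and
\begin{equation}\label{eq:beta}
\beta=6\bigg(35\sqrt{d/\alpha}+\sqrt{4\log T+2d\log\big(1+2R(4LT/\sigma^2)^{1/\alpha}\big)}\bigg)^2.
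\end{equation}
For radii that are at most polynomial in $T$, we have $\beta=\gO(d\log T)$. This is the factor that also appears in \eqref{eq:old}.

\begin{lemma}\label{lem:est}
If $R$ is admissible, there is an event $E\subseteq A$ with $\Pb(E^{\mathsf c})\le4/T$ on which $\Lambda\le\beta(3\mathcal I_T+1)$.
\end{lemma}

Lemmas \ref{lem:hell} and \ref{lem:est} are proved in Appendix \ref{app:est}.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Let $\kappa$ be any mixing index, for instance $\kappa=\sigma^2/C$, and let $R$ be admissible. For all $H\ge2$ and $N\ge1$, GP-PSRL satisfies
\begin{align}
\Reg&\le K\Rm\sqrt{\omega_1(H)}\,\sqrt{\beta(1+\gamma_T)T}+18\Rm H\beta(1+\gamma_T),\label{eq:main1}\\
\Reg&\le K\Rm\,\omega_{1/2}(H)\sqrt{\beta(1+\Gamma_T)T}+18\Rm H\beta(1+\gamma_T).\label{eq:main2}
\end{align}
Up to powers of $\log H$, the horizon factors are $\sqrt{\omega_1(H)}=H^{(1-\kappa)_+/2}$ and $\omega_{1/2}(H)=H^{(1/2-\kappa)_+}$. In addition,
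\begin{equation}\label{eq:main3}
\Reg\le12\Rm\sqrt{H\beta(1+\gamma_T)T}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. The additive term is of no larger order than the leading term once $T\ge H^2\beta(1+\gamma_T)$. Inequality \eqref{eq:main3} is a by-product that uses only $\tau\le H$. It has no additive term and no constant $K$, so the theorem gains at least a factor of order $\sqrt H$ over \eqref{eq:old} even when $T$ is small or $K$ is large.

\subsection{Specialization to Mat\'ern and Other Decaying Kernels}

\begin{corollary}\label{cor:decay}
Suppose that Assumption \ref{ass} holds and that $c_\infty<\sigma^2$. Take an admissible $R=\gO(\sqrt{\log T})$. With constants that do not depend on $H$ or $T$,
\[
\Reg=\gO\Big(\sqrt{(1+\gamma_T)T\log T}+H(1+\gamma_T)\log T\Big).
\]
In particular, for every noise level, prior variance and lengthscale,
\[
\Reg=\begin{cases}\tO\big(\sqrt T+H\big)&\text{for the squared exponential kernel},\\[2pt]
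\tO\big(T^{\frac{\nu+d}{2\nu+d}}+HT^{\frac d{2\nu+d}}\big)&\text{for the Mat\'ern kernel with parameter }\nu.\end{cases}
\]
\end{corollary}

\begin{proof}
There is a mixing index $\kappa>1$, so \eqref{eq:main1} holds with $\omega_1=1$. The two named kernels have $c_\infty=0$. On a unit cube, their maximum information gains are $\gO(\log^{d+1}T)$ \citep{srinivas} and $\tO(T^{d/(2\nu+d)})$ \citep{vakili}. The ball of radius $R$ is covered by $\gO(\log^{d/2}T)$ unit cubes. The log-determinant is subadditive over a partition of the points, so the same rates hold for $\Gamma_T$ up to logarithms.
\end{proof}

For these two kernels, \eqref{eq:old} gives $\tO(H\sqrt T)$ and $\tO(HT^{\frac{\nu+d}{2\nu+d}})$.

\section{Lower Bounds}\label{sec:lower}

We now show that the exponents in Theorem \ref{thm:main} cannot be lowered. Fix $\kappa>0$, and consider the instances that satisfy Assumption \ref{ass} with
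\begin{equation}\label{eq:class}
d_s=d_a=1,\qquad\sigma=R_a=\Rm=\alpha=1,\qquad C=1/\kappa,\qquad L=C+2.
\end{equation}
Other values of $\sigma$ are obtained by rescaling the states. All these instances have mixing index $\kappa$, and Theorem \ref{thm:main} holds for them with a constant depending only on $\kappa$. In this section and in Appendix \ref{app:lower}, $K$ and $H_0$ depend only on $\kappa$.

\begin{theorem}\label{thm:lower}
For all integers $H\ge H_0$, $k\ge1$ and $N\ge k^2H^3$, there is an instance satisfying Assumption \ref{ass} and \eqref{eq:class} for which the following hold at every radius $R$.
\begin{enumerate}
\item[(i)] We have $\Gamma_T\le k\log(1+CT)$, and every algorithm satisfies
\[
\Reg\ge\frac{H^{1/2-\kappa}\sqrt{kT}}{K\log^{3/4}H},\qquad\text{and hence}\qquad\Reg\ge\frac{H^{1/2-\kappa}\sqrt{(1+\Gamma_T)T}}{K\log^{5/4}T}.
\]
\item[(ii)] If $\kappa\le1$ and $k=H$, then GP-PSRL has $\gamma_T\le KH^{1-\kappa}\log^2T$, and hence
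\[
\Reg\ge\frac{H^{(1-\kappa)/2}\sqrt{(1+\gamma_T)T}}{K\log^{7/4}T}.
\]
\end{enumerate}
\end{theorem}

In the hard instance, with prior probability about $H^{-\kappa}$, the system has two attractors that each hold the state for a whole episode. The first action affects which one is reached, and it can be tested only about once per episode. In part (ii), GP-PSRL explores essentially only on this rare event, which makes $\gamma_T$ much smaller than $k$.

Part (i) matches \eqref{eq:main2} for $\kappa\le1/2$, and part (ii) matches \eqref{eq:main1} for $\kappa\le1$. Since $N$ may be an arbitrarily large power of $H$, the exponents remain optimal even if one allows any additive term polynomial in $H$, $\Gamma_T$ and $\log T$. For larger $\kappa$ our exponents are zero. The next lemma shows that they cannot be negative, and that GP-PSRL needs an additive term linear in $H$.

\begin{lemma}\label{lem:simple}
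Let $H\ge H_0$ and $N\ge1$. Among the instances satisfying Assumption \ref{ass} and \eqref{eq:class}, there is one with $\Gamma_T\le1$ on which every algorithm has $\Reg\ge\sqrt T/128$. There is another with $\Gamma_T\le\log(1+CT)$ on which GP-PSRL has regret at least $H/K$ in its first episode.
\end{lemma}

Both results are proved in Appendix \ref{app:lower}.

\section{Conclusion}

The horizon enters the leading term of the regret bound for GP-PSRL only through the long-range covariance of the prior. When this covariance is below the noise variance, the leading term has no horizon factor. Otherwise a power of $H$ can appear, and we have identified the optimal power for both the expected and the maximum information gain.

\begin{thebibliography}{99}\small
\bibitem[Chowdhury and Gopalan(2019)]{chowdhury} S.~R. Chowdhury and A.~Gopalan. Online learning in kernelized Markov decision processes. \emph{AISTATS}, 2019.
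\bibitem[Fan and Ming(2021)]{fan} Y.~Fan and Y.~Ming. Model-based reinforcement learning for continuous control with posterior sampling. \emph{ICML}, 2021.
\bibitem[Flynn et~al.(2026)]{flynn} H.~Flynn, J.~Watson, I.~Posner and J.~Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. \emph{ICML}, 2026. arXiv:2603.08287.
\bibitem[Foster et~al.(2024a)]{fosterbc} D.~J. Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Foster et~al.(2024b)]{fosteroeoe} D.~J. Foster, Y.~Han, J.~Qian and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
\bibitem[Goo and Hong(2026)]{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
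\bibitem[Hairer and Mattingly(2011)]{hairer} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
\bibitem[Kachaiev et~al.(2026)]{kachaiev} O.~Kachaiev, S.~Villa and L.~Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.
\bibitem[Kakade et~al.(2020)]{kakade} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi and W.~Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.
\bibitem[Moradipari et~al.(2023)]{moradipari} A.~Moradipari, M.~Pedramfar, M.~Shokrian Zini and V.~Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. \emph{NeurIPS}, 2023.
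\bibitem[Osband et~al.(2013)]{osband} I.~Osband, D.~Russo and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NeurIPS}, 2013.
\bibitem[Srinivas et~al.(2012)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory}, 58(5), 2012.
\bibitem[Strens(2000)]{strens} M.~Strens. A Bayesian framework for reinforcement learning. \emph{ICML}, 2000.
\bibitem[Takeno and Iwazaki(2026)]{takeno} S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem[Talagrand(1994)]{talagrand} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1), 1994.
\bibitem[Thompson(1933)]{thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
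\bibitem[Vakili et~al.(2021)]{vakili} S.~Vakili, K.~Khezeli and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\bibitem[van Handel(2016)]{handel} R.~van Handel. \emph{Probability in High Dimension}. Lecture notes, Princeton University, 2016.
\bibitem[Wang et~al.(2024a)]{wangdist} K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus and W.~Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. \emph{ICML}, 2024.
\bibitem[Wang et~al.(2024b)]{wangmodel} Z.~Wang, D.~Zhou, J.~C.~S. Lui and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\end{thebibliography}

\appendix

\section{Discussion}\label{app:disc}

\textbf{Size of the constants.} The constant $K$ that our proof gives is exponential in $(J\ell'+\sqrt{d_s})^2/\sigma^2$. With small noise or high dimension, \eqref{eq:main1} and \eqref{eq:main2} improve on the explicit bound \eqref{eq:main3} only for very long horizons.

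\textbf{Meaning of optimality.} The lower bounds are minimax over a class of priors. The hard kernel and reward depend on $H$ and $T$, while the constants in \eqref{eq:class} stay fixed. We do not claim that the rate in $T$ is optimal for each individual kernel. For Mat\'ern bandits, rates better than $\sqrt{\Gamma_TT}$ are known \citep{iwazaki,takeno}. Nor do we claim that the factor $\gamma_T$ in the additive term is necessary.

\textbf{Prior mean.} Like \eqref{eq:old}, our theorem concerns centered priors with bounded kernels. The mixing argument does not extend to dynamics of the form $s+f(s,a)$, for which $M$ is infinite.

\section{Tail Bounds for Suprema of the Dynamics}\label{app:sup}

We use three standard facts. Let $(X_t)$ be a centered Gaussian process with continuous paths on a compact set and variances at most $1$. Let $\mathsf N(t)$ be the covering number of the index set at radius $t$ in the $L^2$ distance of the process. Dudley's inequality and the Borell--Tsirelson--Ibragimov--Sudakov inequality \citep[Corollary 5.25 and Lemma 6.12]{handel} state that
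\begin{equation}\label{eq:std}
\E\sup X\le12\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt,\qquad\Pb(\sup X>\E\sup X+u)\le e^{-u^2/2}\quad(u\ge0).
\end{equation}
The third fact is that any subset of a ball of radius $R$ in $\R^d$ contains a $\delta$-net of itself with at most $(1+2R/\delta)^d$ points.

\begin{lemma}\label{lem:local}
Let $g:\R^d\to\R^{d_s}$ be a continuous centered GP with i.i.d.\ components such that $\E(g_1(x)-g_1(y))^2\le4L\|x-y\|^\alpha$. For all $x\in\R^d$, $\delta>0$ and $u\ge0$,
\[
\Pb\Big(\sup_{\|y-x\|\le\delta}\|g(y)-g(x)\|>2\sqrt{L\delta^\alpha}\big(35\sqrt{d/\alpha}+u\big)\Big)\le e^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
For $\|y-x\|\le\delta$ and $\|w\|\le1$, let $X_{y,w}=\langle w,g(y)-g(x)\rangle/(2\sqrt{L\delta^\alpha})$. The variances are at most $1$, and
\[
\|X_{y,w}-X_{y',w'}\|_{L^2}\le\|w-w'\|+(\|y-y'\|/\delta)^{\alpha/2}.
\]
Thus $\mathsf N(t)=1$ for $t\ge1$. For $t<1$,
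\[
\mathsf N(t)\le(1+4/t)^{d_s}\big(1+2(2/t)^{2/\alpha}\big)^d\le(6/t)^{3d/\alpha}.
\]
By \eqref{eq:std} and Jensen's inequality, $\E\sup X\le12\sqrt{3(1+\log6)d/\alpha}\le35\sqrt{d/\alpha}$. The tail bound in \eqref{eq:std} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
\emph{Step 1: a single $U_z$.} We show that, uniformly in $z$,
\begin{equation}\label{eq:Uz}
\Pb(U_z>u)\le K(2+u)^Ke^{-u^2/(2\bar C)}.
\end{equation}
It suffices to treat $u\ge2$. Choose $\delta$ so that $2\sqrt{L\delta^\alpha}(35\sqrt{d/\alpha}+u/\sqrt{\bar C})=1/u$. Then $1/\delta\le Ku^{4/\alpha}$. Each cell lies in a ball of radius $\sqrt{d_s}+R_a$, so $\mathcal Z_{z+j\ell'e_1}$ contains a $\delta$-net $\mathcal N_j$ with at most $Ku^K$ points. By Lemma \ref{lem:local} and a union bound, outside an event of probability at most $Ku^Ke^{-u^2/(2\bar C)}$,
\[
F_{z+j\ell'e_1}\le\max_{x\in\mathcal N_j}\|f(x)\|+1/u\qquad\text{for all }0\le j<J.
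\]
Let $\mathcal W$ be a $u^{-2}$-net of the unit sphere in $\R^{d_s}$, with at most $Ku^K$ points. Then $\max_{w\in\mathcal W}\langle w,y\rangle\ge(1-u^{-2})\|y\|$ for every $y$. If the last display holds and $U_z>u$, there are therefore $x_j\in\mathcal N_j$ and $w_j\in\mathcal W$ with
\[
\frac1J\sum_{j=0}^{J-1}\langle w_j,f(x_j)\rangle\ge(1-u^{-2})(u-1/u)\ge u-2/u>0.
\]
States in two different cells of this family are at least $\ell$ apart. For each fixed choice of the $x_j$ and $w_j$, the left side is thus a centered Gaussian with variance at most $(JC+J(J-1)C_\ell)/J^2=\bar C$. Since $(u-2/u)^2\ge u^2-4$, the inequality has probability at most $e^{2/\bar C}e^{-u^2/(2\bar C)}$. There are at most $Ku^K$ choices, which proves \eqref{eq:Uz}.

\emph{Step 2: the tail of $M$.} The case $J=1$ of \eqref{eq:Uz} gives $\Pb(F_z>u)\le Ke^{-u^2/(4C)}$. If $M>u$, then $F_z>u+\frac12(\|z\|-\sqrt{d_s})_+$ for some $z$. Hence
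\[
\Pb(M>u)\le Ke^{-u^2/(4C)}\sum_{z\in\mathbb Z^{d_s}}e^{-(\|z\|-\sqrt{d_s})_+^2/(16C)}\le Ke^{-u^2/(4C)}.
\]

\emph{Step 3: the tail of $U$.} By Step 2, the event $M>u\sqrt{2C/\bar C}$ has probability at most $Ke^{-u^2/(2\bar C)}$. On its complement, every $z$ in the definition of $U$ lies in a deterministic ball of radius $K(2+u)$. A union bound with \eqref{eq:Uz} over the lattice points of this ball completes the proof.
\end{proof}

\section{Bounds for the Variance of the Return}\label{app:var}

\begin{proof}[Proof of Lemma \ref{lem:var}]
By scaling the reward, we may take $\Rm=1$. Fix $f$ and $\pi$, so that $(x_h)$ is a time-inhomogeneous Markov chain.

\emph{Step 1: drift.} The definition of $b$ gives $\E[\|s_{h+1}\|\mid x_h]\le b+\|s_h\|/2$ and $\E\|s_1\|\le b$. Therefore
\begin{equation}\label{eq:drift}
\E\|s_h\|\le2b,\qquad\E[\|s_{h+2}\|\mid x_h]\le2b+\|s_h\|/2.
\end{equation}

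\emph{Step 2: a common component after two steps.} Suppose that $x_h=x$ with $\|s\|\le10b$. Then $\|f(x)\|\le6b$, so a lattice point $z$ nearest to $f(x)$ satisfies $\|z\|\le6b+\sqrt{d_s}$. Thus $F_{z+j\ell'e_1}\le U$ for some $j<J$. The unit cube centered at $z+j\ell'e_1$ lies within distance $J\ell'+\sqrt{d_s}$ of $f(x)$. It therefore contains $s_{h+1}$ with probability at least
\[
p_0=(2\pi\sigma^2)^{-d_s/2}\exp\big(-(J\ell'+\sqrt{d_s})^2/(2\sigma^2)\big).
\]
When this happens, $\|f(x_{h+1})\|\le U$ whichever action is taken. If $\|y\|\le1/(2+U)$, then $(\|y\|+U)^2\le U^2+3$. On the ball of these $y$, the density of $s_{h+2}$ is consequently at least $p_0(2\pi\sigma^2)^{-d_s/2}e^{-(U^2+3)/(2\sigma^2)}$.

This lower bound does not depend on $x$, and $a_{h+2}$ is drawn from $\pi(s_{h+2},h+2)$. So the laws of $x_{h+2}$ from any two such starting points have total variation distance at most $1-p$, where
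\[
p=K_2^{-1}(2+U)^{-d_s}e^{-U^2/(2\sigma^2)}
\]
and $K_2\ge1$ depends only on $(d_s,\sigma,\ell,J)$.

\emph{Step 3: differences of action values.} Let $Q_h(x)=\E[\sum_{j=h}^Hr(x_j)\mid x_h=x]$. We claim that for all $h$, $x$ and $x'$,
\begin{equation}\label{eq:Q}
|Q_h(x)-Q_h(x')|\le\frac{20}p+\frac{4(\|s\|+\|s'\|)}b.
\end{equation}
For $h\ge H-1$, the left side is at most $4$. Now assume \eqref{eq:Q} at step $h+2$. Put $w=\|s\|+\|s'\|$, and let $t$ be the total variation distance between the laws of $x_{h+2}$ from $x$ and from $x'$. Couple these laws so that they differ with probability $t$. The rewards at steps $h$ and $h+1$ contribute at most $4$, so \eqref{eq:drift} gives
\[
|Q_h(x)-Q_h(x')|\le4+\frac{20t}p+\frac4b\Big(4b+\frac w2\Big)=20+\frac{20t}p+\frac{2w}b.
\]
If $w\ge10b$, then $20\le2w/b$ and \eqref{eq:Q} follows. If $w<10b$, then $t\le1-p$ by Step 2, so $20+20t/p\le20/p$ and \eqref{eq:Q} follows again.

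\emph{Step 4: the variance.} By the Markov property,
\[
\Var(G)=\sum_{h=1}^H\Big(2\Cov\big(r(x_h),Q_h(x_h)\big)-\Var(r(x_h))\Big).
\]
Let $x_h'$ be an independent copy of $x_h$. By \eqref{eq:Q} and \eqref{eq:drift},
\[
\Cov\big(r(x_h),Q_h(x_h)\big)=\E\big[r(x_h)(Q_h(x_h)-Q_h(x_h'))\big]\le\frac{20}p+16\le\frac{36}p.
\]
Thus $\Var(G)\le72H/p$. Since also $\Var(G)\le H^2$, the lemma holds with $K_1=72K_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Let $\chi(u)=K_1(2+u)^{d_s}e^{u^2/(2\sigma^2)}$ and $u_H=\sigma\sqrt{2\log H}$. Since $\chi(u_H)\ge H$, we have $\tau\le\chi(U\wedge u_H)$. By Lemma \ref{lem:tails} and $1/\bar C=\kappa/\sigma^2$,
\[
\E\tau^q\le\chi(0)^q+\int_0^{u_H}(\chi^q)'(u)\,\Pb(U>u)\,du\le K+K\int_0^{u_H}(2+u)^Ke^{(q-\kappa)u^2/(2\sigma^2)}\,du.
\]
If $\kappa>q$, the last integral is bounded uniformly in $H$. Otherwise it is at most $u_H(2+u_H)^KH^{q-\kappa}$.
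\end{proof}

\section{Bounds Involving the Model Error}\label{app:est}

\begin{proof}[Proof of Lemma \ref{lem:hell}]
All expectations are under $\Pb_{f,\pi}$. For $h<H$, put $u_h=(g(x_h)-f(x_h))/\sigma$ and $\zeta_h=\varepsilon_{h+1}/\sigma$. The square root of the likelihood ratio $d\Pb_{g,\pi}/d\Pb_{f,\pi}$ is
\[
Y=\exp\Big(\frac12\sum_{h<H}\langle u_h,\zeta_h\rangle-\frac S4\Big),\qquad\text{and}\quad\E Y^2=1.
\]
Consider the stopped martingale
\[
X=\sum_{h<H}\I\Big\{\sum_{j\le h}\|u_j\|^2\le1\Big\}\langle u_h,\zeta_h\rangle.
\]
Each indicator is determined before $\zeta_h$ is drawn. Hence $\E X=0$ and $\E X^2\le\E[S\wedge1]=D$. On $\{S\le1\}$ we have $Y\ge1+X/2-S/4$. Using $Y\ge0$ elsewhere and $\E X=0$, we get
\[
1-\E Y\le\Pb(S>1)+\tfrac14\E[S\,\I\{S\le1\}]+\tfrac12\E[X\,\I\{S>1\}]\le D+\tfrac12\sqrt{D\,\Pb(S>1)}\le\tfrac32D.
\]
Therefore $\E(Y-1)^2=2(1-\E Y)\le3D$. Finally, with $\bar G=G-\E G$,
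\[
v(g,\pi)-v(f,\pi)=\E[\bar G(Y^2-1)]=2\E[\bar G(Y-1)]+\E[\bar G(Y-1)^2].
\]
Apply the Cauchy--Schwarz inequality to the first term and $|\bar G|\le2\Rm H$ to the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Given $\mathcal F_{n-1}$, the process $g=f^{(n)}-f^\star$ is centered Gaussian, with i.i.d.\ components of covariance $2c_{n-1}$. Since $c-c_{n-1}$ is positive semi-definite, $g$ conditionally satisfies the hypothesis of Lemma \ref{lem:local}.

Choose $\delta$ with $2\sqrt{L\delta^\alpha}=\sigma/\sqrt T$. Let $\mathcal N$ be a $\delta$-net of the ball of radius $R$ with at most $(1+2R/\delta)^d$ points. Put
\[
u^2=4\log T+2d\log(1+2R/\delta),\qquad w=35\sqrt{d/\alpha}+u,
\]
so that $\beta=6w^2$. For each $n$ and each $y\in\mathcal N$, each of the inequalities
\[
\|g(y)\|\le\sqrt2\,\sigma_{n-1}(y)(\sqrt{d_s}+u),\qquad\sup_{\|x-y\|\le\delta}\|g(x)-g(y)\|\le w\sigma/\sqrt T
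\]
fails with probability at most $e^{-u^2/2}$, by \eqref{eq:std} and Lemma \ref{lem:local}. Let $E$ be the event that $A$ occurs and none of these inequalities fails. Then $\Pb(E^{\mathsf c})\le2/T+2N|\mathcal N|e^{-u^2/2}\le4/T$.

If $\|x-y\|\le\delta$, the triangle inequality in $L^2$ gives $\sqrt2\sigma_{n-1}(y)\le\sqrt2\sigma_{n-1}(x)+\sigma/\sqrt T$. So on $E$, simultaneously for all $n$ and all $\|x\|\le R$,
\[
\|f^{(n)}(x)-f^\star(x)\|^2\le w^2\big(\sqrt2\sigma_{n-1}(x)+2\sigma/\sqrt T\big)^2\le\beta\big(\sigma_{n-1}^2(x)+\sigma^2/T\big).
\]
Let $\Sigma_n=\sigma^{-2}[c_{n-1}(x_{n,h},x_{n,h'})]_{h,h'<H}$. On $E$ we obtain $S_n\wedge1\le\beta(1\wedge\operatorname{tr}\Sigma_n)+\beta/N$. Since $1\wedge t\le\frac32\log(1+t)$ for $t\ge0$,
\[
1\wedge\operatorname{tr}\Sigma_n\le\tfrac32\log(1+\operatorname{tr}\Sigma_n)\le\tfrac32\log\det(I+\Sigma_n).
\]
The Schur complement formula gives $\sum_n\log\det(I+\Sigma_n)=\log\det(I+\mathbf C_N/\sigma^2)$. This is at most $2\mathcal I_T$, because $\mathbf C_N$ is a principal submatrix of $\widetilde C_T$. Summing over $n$ proves the lemma.
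\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Take $\Rm=1$ and write $\tau=\tau(f^\star)$. The functions $f^{(n)}$ and $f^\star$ have the same law, so their optimal values have the same mean. As in \citet{osband}, this gives
\[
\Reg=\E\sum_{n=1}^N\big(v(f^{(n)},\pi_n)-v(f^\star,\pi_n)\big).
\]
Given $(f^\star,f^{(n)},\pi_n)$, episode $n$ has law $\Pb_{f^\star,\pi_n}$. Let $D_n=\E[S_n\wedge1\mid f^\star,f^{(n)},\pi_n]$. By Lemmas \ref{lem:hell} and \ref{lem:var}, the $n$th summand is at most $\sqrt{12H\tau D_n}+6HD_n$. We apply Cauchy--Schwarz over $n$, and then Jensen's inequality conditionally on $f^\star$. With $\bar\Lambda=\E[\Lambda\mid f^\star]$, this yields
\begin{equation}\label{eq:master}
\Reg\le\sqrt{12T}\;\E\sqrt{\tau\bar\Lambda}+6H\,\E\Lambda.
\end{equation}
Since $\Lambda\le N$, Lemma \ref{lem:est} gives
\[
\E\Lambda\le\beta(3\gamma_T+1)+4N/T\le3\beta(1+\gamma_T).
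\]
Together with $\E\sqrt{\tau\bar\Lambda}\le\sqrt{\E\tau\,\E\Lambda}$, this turns \eqref{eq:master} into
\begin{equation}\label{eq:explicit}
\Reg\le6\sqrt{\E[\tau]\,\beta(1+\gamma_T)T}+18H\beta(1+\gamma_T).
\end{equation}
Lemma \ref{lem:mom} with $q=1$ now proves \eqref{eq:main1}.

Lemma \ref{lem:est} also gives $\bar\Lambda\le3\beta(1+\Gamma_T)+N\Pb(E^{\mathsf c}\mid f^\star)$. Using $\tau\le H$ for the second term,
\[
\E\sqrt{\tau\bar\Lambda}\le\E[\sqrt\tau]\sqrt{3\beta(1+\Gamma_T)}+\sqrt{HN\Pb(E^{\mathsf c})}\le\E[\sqrt\tau]\sqrt{3\beta(1+\Gamma_T)}+2.
\]
As $\tau\ge1$ and $\beta\ge48$, the first term of \eqref{eq:master} is at most $7\E[\sqrt\tau]\sqrt{\beta(1+\Gamma_T)T}$. Lemma \ref{lem:mom} with $q=1/2$ proves \eqref{eq:main2}.

For \eqref{eq:main3}, put $Z=\sqrt{H\beta(1+\gamma_T)T}$. If $\beta(1+\gamma_T)\le N/9$, each term in \eqref{eq:explicit} is at most $6Z$. Otherwise $\Reg\le2T\le6Z$.
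\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Hard Instance}

Set
\[
m=\sqrt{2\log H+16},\quad B=\sqrt{2\log(2kH^2)},\quad\eta=\sqrt{\frac{mk}{64N}},\quad c_0=\frac{\varphi(3)}5,\quad\lambda=\frac{c_0H\eta}4.
\]
The condition $N\ge k^2H^3$ gives $\eta^2\le m/(64kH^3)$. So for $H\ge H_0$ and all $k\ge1$,
\begin{equation}\label{eq:small}
\eta B\le c_0/H,\qquad\eta^2mk\le1,\qquad\eta^2\le C/2,\qquad\lambda\le1/2.
\end{equation}
Split $I=[-1/m,1/m]$ into intervals $I_1,\dots,I_k$ of length $2/(mk)$. Let $\phi_i$ be the symmetric tent function of height one supported on $I_i$. Its slope is $\pm mk$. Let $\psi(s)=\max(-1,\min(s,1))$. The instance has $\mathcal A=\{-1,0,1\}$ and
\[
r(s,a)=\tfrac12\sgn(s)-\lambda|a|,\qquad f(s,a)=\xi\psi(s)+\eta\psi(a)\sum_{i=1}^k\theta_i\phi_i(s),
\]
where $\xi\sim\mathcal N(0,C)$ and $\theta\sim\mathcal N(0,I_{k\times k})$ are independent. The kernel is
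\[
c(x,x')=C\psi(s)\psi(s')+\eta^2\psi(a)\psi(a')\sum_{i=1}^k\phi_i(s)\phi_i(s').
\]
For $s\in I$ we have $c(x,x)\le C/16+\eta^2\le C$, and for $s\notin I$ we have $c(x,x)=C\psi(s)^2\le C$. In each argument, the kernel is Lipschitz with constant at most $C+\eta^2(1+mk)\le C+2$. Thus Assumption \ref{ass} holds with \eqref{eq:class}. The variance $c(x,x)$ can vanish only at the state $s=0$, which is almost surely never visited.

Every kernel matrix of $T$ points has rank at most $k+1$ and eigenvalues at most $CT$, so $\Gamma_T\le k\log(1+CT)$. Also, $\Pb(\|\theta\|_\infty>B)\le H^{-2}$ by a union bound.

Below, $V_h^*$ and $Q_h^*$ are the optimal value and action-value functions for given $(\xi,\theta)$. We use that $\mathcal N(y,1)$ and $\mathcal N(y',1)$ have total variation distance $1-2\Phi(-|y-y'|/2)\le|y-y'|/2$.

\subsection{Visits to the Informative Region}

\begin{lemma}\label{lem:visits}
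Let $4\le\mu\le m$ and $|\xi|\ge\mu$, and put $g(s)=\exp(-\mu^2\psi(s)^2/2)$. For every $\theta$ and every policy,
\begin{equation}\label{eq:lyap}
\E[g(s_{h+1})\mid x_h]\le e^{-\mu^2/2}+g(s_h)/2.
\end{equation}
Moreover, the expected number of visits to an interval $I'\subseteq I$ in one episode is at most $|I'|(1+3He^{-\mu^2/2})$.
\end{lemma}

\begin{proof}
We have $g(y)\le e^{-\mu^2/2}+e^{-\mu^2y^2/2}$. For $y\sim\mathcal N(f(x),1)$,
\[
\E e^{-\mu^2y^2/2}=\frac1{\sqrt{1+\mu^2}}\exp\Big(-\frac{\mu^2f(x)^2}{2(1+\mu^2)}\Big).
\]
If $s\notin I$, then $f(x)^2\ge\mu^2\psi(s)^2$, so the exponential is at most $\sqrt e\,g(s)$. If $s\in I$, the same bound holds because $\sqrt e\,g(s)\ge1$. Since $\sqrt e/4<1/2$, we get \eqref{eq:lyap}. The same formula with mean zero gives $\E g(s_1)\le e^{-\mu^2/2}+1/4$. Summing \eqref{eq:lyap} then gives
\[
\sum_{h=1}^H\E g(s_h)\le2He^{-\mu^2/2}+1/2.
\]
Now let $y\in I$. If $s\notin I$, then $(y-f(x))^2\ge(\mu|\psi(s)|-1/m)_+^2\ge\mu^2\psi(s)^2-2$, and so $\varphi(y-f(x))\le e\,g(s)/\sqrt{2\pi}$. This bound also holds for $s\in I$, where $e\,g(s)\ge1$. The expected number of visits to $I'$ is therefore at most
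\[
\frac{|I'|}{\sqrt{2\pi}}\Big(1+e\big(2He^{-\mu^2/2}+1/2\big)\Big)\le|I'|\big(1+3He^{-\mu^2/2}\big).\qedhere
\]
\end{proof}

\subsection{The Cost of a Wrong First Action}

\begin{lemma}\label{lem:gap}
Suppose that $m\le\xi\le m+1/m$, $\|\theta\|_\infty\le B$, $|\theta_i|\ge1$ and $\phi_i(s)\ge1/2$. Then $V_1^*(s)-Q_1^*(s,a)\ge\lambda$ for every action $a\ne\sgn(\theta_i)$.
\end{lemma}

\begin{proof}
Let $V_h^0$ be the value function of the policy that always plays $0$. Both $r(\cdot,0)$ and $\xi\psi$ are odd and nondecreasing. By backward induction, so is $V_h^0$.

Run this policy from $s_2=1$, and use \eqref{eq:lyap} with $\mu=m$. By induction, $\E g(s_h)\le2e^{-m^2/2}$ for all $h\ge2$. From a state $y\neq0$, the sign changes with probability $\Phi(-\xi|\psi(y)|)\le g(y)/2$. The probability that it ever changes is thus at most $He^{-m^2/2}=e^{-8}$. It follows that
\[
V_2^0(1)\ge\tfrac12(H-1)(1-2e^{-8})\ge H/5.
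\]
With $\zeta\sim\mathcal N(0,1)$, define $W^0(y)=\E V_2^0(y+\zeta)$ and $W^*(y)=\E V_2^*(y+\zeta)$. For $|y|\le2$,
\[
(W^0)'(y)=\int\varphi(t-y)\,dV_2^0(t)\ge\varphi(3)\big(V_2^0(1)-V_2^0(-1)\big)\ge2c_0H.
\]
Replacing $\theta$ by $0$ changes each transition law by at most $\eta B/2$ in total variation. It therefore changes the value of any policy by at most $H^2\eta B\le c_0H$. When $\theta=0$, always playing $0$ is optimal, and the value of this policy does not depend on $\theta$. Hence $0\le V_2^*-V_2^0\le c_0H$. Since
\[
(W^*-W^0)'(y)=\E\big[\zeta\,(V_2^*-V_2^0)(y+\zeta)\big],
\]
we conclude that $(W^*)'\ge c_0H$ on $[-2,2]$.

Finally, $Q_1^*(s,a)=r(s,a)+W^*(f(s,a))$, and $|f(s,a)|\le\xi/m+\eta B\le2$ for all three actions. Switching from $a$ to $\sgn(\theta_i)$ raises $f(s,\cdot)$ by at least $\eta/2$ and lowers the reward by at most $\lambda$. The gain is at least $c_0H\eta/2-\lambda=\lambda$.
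\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of part (i)]
We use Assouad's method of testing one sign at a time. Let
\[
E_i=\{m\le\xi\le m+1/m,\ \|\theta\|_\infty\le B,\ 1\le|\theta_i|\le2\}.
\]
For $H\ge H_0$, the conditions on $\theta$ have probability at least $1/4$. Since $(m+1/m)^2\le m^2+3$ and $C=1/\kappa$, we get $\Pb(E_i)\ge H^{-\kappa}/(Km)$.

Condition on values of $\xi$, $|\theta_i|$ and $(\theta_j)_{j\ne i}$ for which $E_i$ holds. The sign of $\theta_i$ is still uniform. The two possible transition means agree outside $I_i$ and differ by at most $4\eta$ inside it. By Lemma \ref{lem:visits} with $\mu=m$, the expected number of visits to $I_i$ in each episode is at most $2|I_i|=4/(mk)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the whole interaction is at most
\[
\frac{(4\eta)^2}2\cdot N\cdot\frac4{mk}=\frac12.
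\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So for every $n$ and every fixed $s$, an action drawn from $\pi_n(s,1)$ differs from $\sgn(\theta_i)$ with conditional probability at least $1/4$.

The state $s_{n,1}$ is independent of $(\xi,\theta,\pi_n)$. It falls in $\{\phi_i\ge1/2\}$ with probability at least $\varphi(1/4)/(mk)\ge1/(3mk)$, and these $k$ sets are disjoint. The regret of episode $n$ is at least $\E[V_1^*(s_{n,1})-Q_1^*(x_{n,1})]$, and the quantity inside this expectation is nonnegative. Lemma \ref{lem:gap} therefore gives
\[
\Reg\ge\sum_{i=1}^k\Pb(E_i)\frac{N\lambda}{12mk}\ge\frac{H^{1-\kappa}N\eta}{Km^2}\ge\frac{H^{1/2-\kappa}\sqrt{kT}}{Km^{3/2}}.
\]
The claims follow from $m^2\le K\log H$ and $1+\Gamma_T\le Kk\log T$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Now $k=H$ and $\kappa\le1$, so $B\le2m$. Let $\nu_n$ be the number of steps in episode $n$ with $s_{n,h}\in I$ and $a_{n,h}\ne0$. The kernel matrix is a sum $P_1+P_2$ of positive semi-definite matrices, where $P_1$ has rank at most one and $\operatorname{tr}P_2\le\eta^2\sum_n\nu_n$. Adding $P_2$ raises the log-determinant by at most $\operatorname{tr}P_2$, so
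\begin{equation}\label{eq:trace}
\gamma_T\le\frac12\log(1+CT)+\frac{\eta^2}2\sum_{n=1}^N\E\nu_n.
\end{equation}

\emph{Step 1: most samples do not explore.} Define $m_0$ by $\Phi(-m_0)=4B/(c_0H)$, and put $\mu=m_0-1/m$. For $H\ge H_0$ we have $5\le m_0\le m$, and so $4\le\mu\le m$. The inequality $\Phi(-t)\ge\varphi(t)/(2t)$ for $t\ge1$ gives
\begin{equation}\label{eq:m0}
e^{-\mu^2/2}\le e\cdot e^{-m_0^2/2}\le Km^2/H.
\end{equation}
Suppose that $|\xi|\le m_0$ and $\|\theta\|_\infty\le B$. Then $|f|\le m_0$ everywhere, so any two transition laws have total variation distance at most $1-2\Phi(-m_0)$. Writing $\osc V=\sup V-\inf V$, the Bellman equation gives
\[
\osc V_h^*\le2+(1-2\Phi(-m_0))\osc V_{h+1}^*,\qquad\text{and hence}\qquad\osc V_h^*\le\frac1{\Phi(-m_0)}=\frac{c_0H}{4B}.
\]
Compared with the action $0$, a nonzero action gains at most $(\eta B/2)\cdot c_0H/(4B)=\lambda/2$ in future value, and it costs $\lambda$. All state distributions have positive densities. Thus every optimal policy for such $(\xi,\theta)$ plays $0$ at Lebesgue-almost every state, at every step. If the sampled parameters $(\xi^{(n)},\theta^{(n)})$ satisfy these two conditions, then $\nu_n=0$ almost surely.

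\emph{Step 2: the remaining samples.} Let $p_n=\Pb(|\xi^{(n)}-\xi^\star|>1/m)$. If $|\xi^{(n)}|>m_0$ and $|\xi^{(n)}-\xi^\star|\le1/m$, then $|\xi^\star|\ge\mu$. Lemma \ref{lem:visits} then applies conditionally on $(f^\star,f^{(n)},\pi_n)$. The sampled parameters have the prior as their marginal law, so $\Pb(|\xi^{(n)}|>m_0)\le2e^{-\kappa m_0^2/2}\le Km^2H^{-\kappa}$. Using $\nu_n\le H$ and \eqref{eq:m0},
\begin{equation}\label{eq:nu}
\E\nu_n\le H\cdot H^{-2}+Hp_n+\Pb(|\xi^{(n)}|>m_0)\,\frac2m\big(1+3He^{-\mu^2/2}\big)\le Km^3H^{-\kappa}+Hp_n.
\end{equation}

\emph{Step 3: $\xi^\star$ is learned quickly.} Define
\[
Y_j=\frac{\I\{|s_{j,1}|\ge1\}\sgn(s_{j,1})\,s_{j,2}}{2\Phi(-1)}.
\]
Actions have no effect when $|s|\ge1$. Given $f^\star$, the $Y_j$ are therefore i.i.d.\ with mean $\xi^\star$ and variance at most $4((\xi^\star)^2+1)$. The posterior mean has no larger mean squared error than the average of $Y_1,\dots,Y_{n-1}$. For $n\ge2$, this gives
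\[
\E(\xi^{(n)}-\xi^\star)^2=2\E\Var(\xi^\star\mid\mathcal F_{n-1})\le\frac{8(C+1)}{n-1}.
\]
By Markov's inequality, $\sum_np_n\le Km^2\log T$.

We insert this and \eqref{eq:nu} into \eqref{eq:trace}. Since $\eta^2N=mH/64$ and $\eta^2mH\le1$,
\[
\gamma_T\le K\log T+Km^4H^{1-\kappa}+Km\log T\le KH^{1-\kappa}\log^2T.
\]
Part (i) with $k=H$ gives $\Reg\ge H^{1-\kappa}\sqrt T/(K\log^{3/4}T)$. Combining this with $\sqrt{1+\gamma_T}\le KH^{(1-\kappa)/2}\log T$ proves the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:simple}}

\begin{proof}
Take $\mathcal A=\{-1,1\}$, $r(s,a)=\sgn(s)$ and $f(s,a)=\eta\theta\psi(a)$, where now $\theta\sim\mathcal N(0,1)$ is a scalar and $0<\eta\le\sqrt C$. Assumption \ref{ass} holds with \eqref{eq:class}, and $\Gamma_T\le\frac12\log(1+\eta^2T)$. Each action $a\ne\sgn(\theta)$ at a step $h<H$ costs $2(2\Phi(\eta|\theta|)-1)$ in expected reward.

First let $\eta=1/(4\sqrt T)$, which is allowed for $H\ge H_0$. Then $\Gamma_T\le1$. The event $1\le|\theta|\le2$ has probability at least $1/4$. Given such a value of $|\theta|$, the two signs produce laws with Kullback--Leibler divergence at most $8\eta^2T=1/2$. By Pinsker's inequality, each of the $T-N\ge T/2$ relevant actions is wrong with probability at least $1/4$. A wrong action costs at least $\eta$, so $\Reg\ge\eta T/32=\sqrt T/128$.

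Next let $\eta=\sqrt C$. In its first episode, GP-PSRL plays $\sgn(\theta^{(1)})$ at all steps $h<H$, and $\theta^{(1)}$ is independent of $\theta$. Its regret in that episode is $(H-1)\E[2\Phi(\sqrt C|\theta|)-1]\ge H/K$.
\end{proof}

\end{document}
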